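# Maximal Correlation and Hypercontractivity for Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The dependence between two jointly Gaussian families is governed by one operator norm, however large the families are. Rising has asked how far determinantal point processes resemble Gaussian processes. We show that they share this property.

We prove three results. First, for any Hermitian kernel, we bound the maximal correlation between two disjoint regions by a weighted operator norm of the off-diagonal block of the kernel. The constant is absolute.

Second, we deduce that every stationary determinantal process on $\mathbb R^d$ or $\mathbb Z^d$ with a uniformly continuous spectral density is $\rho^*$-mixing. In particular it is strongly mixing, with no restriction on the size or shape of the regions.

Finally, for discrete kernels whose spectrum stays away from $0$ and $1$, we prove the analogues of the theorems of Kolmogorov–Rozanov and Nelson. The strong mixing coefficient, the maximal correlation and the hypercontractive exponents are all determined, up to constants, by the operator norm of the cross-covariance matrix.

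## 1 Introduction

Gebelein [1941] and Kolmogorov and Rozanov [1960] discovered that the largest correlation $\rho$ between functions of two jointly Gaussian families is already reached by linear functions. Kolmogorov and Rozanov also showed that $\rho$ is comparable to the strong mixing coefficient, and that a stationary Gaussian sequence with a continuous positive spectral density is strongly mixing. The theorem of Nelson [1973] goes further: the inequality $\mathbb E|FG|\le\|F\|_p\|G\|_q$ holds for all functions of the two families exactly when $(p-1)(q-1)\ge\rho^2$. None of these statements involves the number of variables.

Rising [2013] collects several parallels between Gaussian vectors and determinantal processes. His Theorem 2.3.3 says that the indicators of a determinantal process are independent once they are uncorrelated, and Tadić [2014] proves the corresponding statement for two blocks. Among Rising's closing problems is the question of how far the parallel extends to general processes. We answer this question for the three Gaussian theorems above.

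The existing quantitative theory rests on Hilbert–Schmidt norms. Poinas et al. [2019] bound the strong mixing coefficient of two regions $A$ and $B$ by $\int_A\int_B|K|^2$. Poinas [2018] and Bufetov [2026] give bounds of a similar type for absolute regularity and for multiplicative functionals. For a stationary kernel and two opposite half-spaces in dimension $d\ge2$, this integral is either zero or infinite. On $\mathbb Z$, the process is $\psi$-mixing when its spectral density lies in $H^{1/2}$ and stays away from $0$ and $1$ (Shirai and Takahashi [2003], Fan et al. [2019]). Lyons and Steif [2003] prove the Bernoulli property on $\mathbb Z^d$ for all spectral densities, but that property does not imply strong mixing. We know of no earlier bound that decays with the distance between two arbitrary unbounded regions for a general class of kernels of infinite range.

We replace the Hilbert–Schmidt norm by operator norms. In Section 3 we derive a covariance formula. In Section 4 we use it to bound the maximal correlation for every Hermitian kernel (Theorem 4.1.3). For a stationary kernel $k(x-y)$ and any two regions at distance at least $r$, a special case of the result is
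$$\rho(A,B)\le512\int_{|x|\ge r}|k(x)|\,dx .$$
In Section 5 we prove the two-sided comparison with the Gaussian case (Theorem 5.2.1), and we show by example that it needs its spectral hypothesis. Section 6 lists what remains open.

## 2 Notation and Terminology

### 2.1 Processes

Let $\mathcal X$ be a locally compact Polish space with a Radon measure. A *kernel* is a locally trace class Hermitian operator $K$ on $L^2(\mathcal X)$ with $0\preceq K\preceq I$. We write $Y\sim\mathrm{DPP}(K)$ for the associated process. When $\mathcal X$ is countable we use counting measure, and $X$ denotes the indicator vector of $Y$. In that case $\mathrm{Cov}(X_i,X_j)=-|K_{ij}|^2$ for $i\ne j$.

Throughout, $A$ and $B$ are disjoint Borel sets, and $\mathcal F_A$ is the $\sigma$-field generated by $Y\cap A$. We write $K_A$ for the compression of $K$ to $L^2(A)$, and $K_{A,B}$ for its block from $L^2(B)$ to $L^2(A)$. The *maximal correlation* and the *strong mixing coefficient* are
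$$\rho(A,B)=\sup_{F\in L^2(\mathcal F_A),\ G\in L^2(\mathcal F_B)}\mathrm{Corr}(F,G),$$
$$\alpha(A,B)=\sup_{E\in\mathcal F_A,\ E'\in\mathcal F_B}|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')| .$$
We always have $4\alpha\le\rho$.

On $\mathbb R^d$ or $\mathbb Z^d$, let $\rho^*(r)$ be the supremum of $\rho(A,B)$ over all pairs at distance at least $r$. The process is *$\rho^*$-mixing* if $\rho^*(r)\to0$. We refer the reader to Bradley [2005] for these conditions, and to Bradley [1992] for central limit theorems under $\rho^*$-mixing.

### 2.2 Matrices

We use $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\mathrm{diag}\,R|$ for the Euclidean length of the diagonal of $R$. The matrix $V(M)$ has entries $|M_{ij}|^2$. For a vector $x$ we put $x^S=\prod_{i\in S}x_i$.

The *compound matrix* $M^{(m)}$ has entries $\det M_{S,T}$, where $S$ and $T$ range over $m$-element sets of rows and columns. We will use the standard facts
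$$(MM')^{(m)}=M^{(m)}M'^{(m)},\qquad\|M^{(m)}\|\le\|M\|^m,\qquad\det(I+M)=\sum_{m\ge0}\operatorname{tr}M^{(m)}.$$

### Example: Two Points

If $A=\{1\}$ and $B=\{2\}$, then
$$\rho(A,B)=\frac{|K_{12}|^2}{\sqrt{K_{11}(1-K_{11})K_{22}(1-K_{22})}} .$$
For a projection of rank one this equals $1$, although $|K_{12}|$ may be arbitrarily small. A bound for all kernels must therefore weigh $K_{A,B}$ against both $K$ and $I-K$.

## 3 A Covariance Formula on a Finite Set

In this section the ground set is $[n]$. Write a real function on $\{0,1\}^n$ as $F(x)=\sum_Sc_Sx^S$. For any complex $n\times n$ matrix $H$, define
$$\Phi_F(H)=\sum_Sc_S\det H_S ,$$
so that $\mathbb EF(X)=\Phi_F(K)$.

By the Laplace expansion, $\Phi_F(K+\Delta)$ is a linear combination of the minors of $\Delta$. These minors are linearly independent polynomials. Hence there are unique matrices $P_m(F)$, linear in $F$, such that
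$$\Phi_F(K+\Delta)=\sum_{m\ge0}\operatorname{tr}\big(P_m(F)\Delta^{(m)}\big).$$
We have $P_0(F)=\mathbb EF$.

These matrices play the role of Wiener chaos coefficients. The next lemma is a form of Wick's theorem for quasi-free fermionic states (see Araki and Wyss [1964]), which we prove directly. For projection kernels, the determinant identity in the proof appears in Bufetov [2026, Lemma 1].

**Lemma 3.1.** *Each $P_m(F)$ is Hermitian, and*
$$\mathbb E[FG]=\sum_{m\ge0}\operatorname{tr}\big(P_m(F)\,(I-K)^{(m)}\,P_m(G)\,K^{(m)}\big).$$

*Proof.* By linearity we may take $F=\prod_i(1+a_ix_i)$ and $G=\prod_i(1+b_ix_i)$ with $a_i,b_i\in(-1,1)$. Regard $a$ and $b$ as diagonal matrices. Then $\Phi_F(H)=\det(I+aH)$, and so
$$P_m(F)=\det(I+aK)\,R_a^{(m)},\qquad R_a=(I+aK)^{-1}a=a(I+Ka)^{-1}=R_a^* .$$
Since $x_i^2=x_i$, we have $\mathbb E[FG]=\det(I+(a+b+ab)K)$. Finally,
$$\begin{aligned}I+(a+b+ab)K&=(I+aK)(I+bK)+a(I-K)bK\\&=(I+aK)\big(I+R_a(I-K)R_bK\big)(I+bK).\end{aligned}$$
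We take determinants and expand the middle factor in compound matrices. □

If $F$ depends only on $X_A$, then $\Phi_F(H)$ depends only on $H_A$. Thus $P_m(F)$ is supported on pairs of subsets of $A$, where it agrees with the matrix computed from the kernel $K_A$. Since $(I-K)_{A,B}=-K_{A,B}$, we obtain the formula on which the rest of the paper depends.

**Corollary 3.2.** *Let $F$ depend on $X_A$ and $G$ on $X_B$. Put $P_m=P_m(F)$, $Q_m=P_m(G)$ and $M=K_{A,B}$. Then*
$$\mathrm{Cov}(F,G)=\sum_{m\ge1}(-1)^m\operatorname{tr}\big(P_mM^{(m)}Q_mM^{(m)*}\big).$$

## 4 Maximal Correlation for General Kernels

### 4.1 The General Bound

Define $\varepsilon(A,B)$ to be the least $\varepsilon\ge0$ such that
$$|\langle u,Kv\rangle|\le\varepsilon\Big(\|K^{1/2}u\|\,\|K^{1/2}v\|+\|(I-K)^{1/2}u\|\,\|(I-K)^{1/2}v\|\Big)\tag{4.1}$$
for all $u\in L^2(A)$ and $v\in L^2(B)$. Because $\langle u,Kv\rangle=-\langle u,(I-K)v\rangle$, each of the two products on the right is by itself an upper bound for $|\langle u,Kv\rangle|$.

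We begin with two ways of estimating $\varepsilon$.

**Lemma 4.1.1.**

1. *If $\|K\|<1$, then $\varepsilon(A,B)\le\|K_{A,B}\|/(1-\|K\|)$.*
2. *If a bounded operator $H$ commutes with $K$ and $H_{A,B}=K_{A,B}$, then $\varepsilon(A,B)\le\|H\|$.*

*Proof.* The second product in (4.1) is at least $(1-\|K\|)\|u\|\|v\|$, which gives the first claim. For the second, write
$$\langle u,Kv\rangle=\langle u,Hv\rangle=\langle K^{1/2}u,HK^{1/2}v\rangle+\langle(I-K)^{1/2}u,H(I-K)^{1/2}v\rangle.\qquad\square$$

Our next lemma is the analogue of Gebelein's inequality, and it is an equality for two points. It is related in spirit to the computation of quantum maximal correlation for bosonic Gaussian states by Beigi and Rahimi-Keshari [2023].

**Lemma 4.1.2.** *Let the ground set be finite and let $0\prec K\prec I$. Put $N_A=K_A(I-K_A)$, define $N_B$ likewise, and let*
$$\Theta=N_A^{-1/4}K_{A,B}N_B^{-1/4}.$$
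*Then $\rho(A,B)\le\|\Theta\|^2$.*

*Proof.* We may assume that $\|\Theta\|\le1$. In the notation of Corollary 3.2, let
$$\tilde P_m=(N_A^{1/4})^{(m)}P_m(N_A^{1/4})^{(m)},$$
and define $\tilde Q_m$ in the same way from $N_B$.

Choose an orthonormal basis in which $K_A^{(m)}$ and $(I-K_A)^{(m)}$ are both diagonal, with entries $\lambda_i$ and $\mu_i$. In this basis $N_A^{(m)}$ has entries $\lambda_i\mu_i$. Since $P_m$ is Hermitian,
$$\begin{aligned}\operatorname{tr}\big(P_m(I-K_A)^{(m)}P_mK_A^{(m)}\big)&=\sum_{i,j}|(P_m)_{ij}|^2\,\frac{\lambda_i\mu_j+\lambda_j\mu_i}2\\&\ge\sum_{i,j}|(P_m)_{ij}|^2\sqrt{\lambda_i\mu_i\lambda_j\mu_j}=\|\tilde P_m\|_F^2 .\end{aligned}$$
Lemma 3.1 therefore gives $\sum_{m\ge1}\|\tilde P_m\|_F^2\le\operatorname{Var}F$, and similarly for $G$.

The $m$th trace in Corollary 3.2 equals $\operatorname{tr}(\tilde P_m\Theta^{(m)}\tilde Q_m\Theta^{(m)*})$. Its modulus is at most $\|\Theta\|^{2m}\|\tilde P_m\|_F\|\tilde Q_m\|_F$. Summing over $m\ge1$ and applying the Cauchy–Schwarz inequality completes the proof. □

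We can now prove our first main result.

**Theorem 4.1.3.** *For every kernel $K$ and all disjoint Borel sets $A$ and $B$,*
$$\rho(A,B)\le512\,\varepsilon(A,B).$$

*Proof.* Write $\varepsilon=\varepsilon(A,B)$. We proceed in three steps.

*Finite sets with $0\prec K\prec I$.* Put $W_A=(K_A(I-K_A)^{-1})^{1/4}$, and define $W_B$ likewise. For $i,j\in\mathbb Z$, let $E_i$ be the spectral projection of $W_A$ for $[2^i,2^{i+1})$, and let $E_j'$ be that of $W_B$ for $[2^j,2^{j+1})$.

Take unit vectors $x$ and $y$ in the ranges of $E_i$ and $E_j'$, and set $u=N_A^{-1/4}x$ and $v=N_B^{-1/4}y$. Then $\langle x,\Theta y\rangle=\langle u,Kv\rangle$, and
$$\|K^{1/2}u\|=\|W_Ax\|\le2^{i+1},\qquad\|(I-K)^{1/2}u\|=\|W_A^{-1}x\|\le2^{-i}.$$
The same bounds hold for $v$ with $j$ in place of $i$. With $s=i+j+1$, the two products in (4.1) are thus at most $2^{1+s}$ and $2^{1-s}$. Now $|\langle u,Kv\rangle|$ is bounded by the smaller product, and also by $\varepsilon$ times their sum. Hence
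$$\|E_i\Theta E_j'\|\le\min\big(2^{1-|s|},\,4\varepsilon\,2^{|s|}\big).$$

For fixed $s$, these blocks have mutually orthogonal domains and mutually orthogonal ranges, so their sum obeys the same bound. The minimum never exceeds the geometric mean $\sqrt{8\varepsilon}$. Its sum over $s\in\mathbb Z$ splits into at most four geometric progressions of ratio $1/2$. Therefore $\|\Theta\|\le8\sqrt{8\varepsilon}$, and Lemma 4.1.2 gives the claim.

*Countable sets.* On a finite set, replacing $K$ by $\eta I+(1-2\eta)K$ with $0<\eta<1/2$ preserves (4.1). Letting $\eta\to0$ in the covariance inequality for fixed $F$ and $G$ removes the strict inequalities on $K$. Compression to a finite subset also preserves (4.1), and functions of finitely many coordinates are dense in $L^2$. This proves the countable case.

*General spaces.* By density, it suffices to treat functions of the counts in finitely many disjoint relatively compact Borel sets $C_1,\dots,C_l$, each contained in $A$ or in $B$. We use the transference principle of Goldman [2010]; see also Lyons [2018].

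Choose an orthonormal basis of each $L^2(C_i)$, and let $K'$ be the matrix of $K_{C_1\cup\dots\cup C_l}$ in the union of these bases. The counts of $\mathrm{DPP}(K')$ in the $l$ bases have the same joint law as the counts of $Y$ in the sets $C_i$. Indeed, both have the generating function
$$\det\Big(I+\sum_i(z_i-1)1_{C_i}K_{C_1\cup\dots\cup C_l}\Big).$$
The matrix $K'$ inherits (4.1), so the countable case applies. □

No stationarity has been used so far. For example, if $\|K\|<1$ and $A,B\subseteq\mathbb R^d$ are at distance at least $r$, then Lemma 4.1.1 and the Schur test give
$$\rho(A,B)\le\frac{512}{1-\|K\|}\,\sup_x\int_{|y-x|\ge r}|K(x,y)|\,dy .$$

### 4.2 Stationary Processes

Let $\mathcal X$ be $\mathbb R^d$ or $\mathbb Z^d$, with integrals over $\mathbb Z^d$ read as sums. Let $K(x,y)=k(x-y)$, where
$$k(x)=\int f(\omega)e^{2\pi i\omega\cdot x}\,d\omega .$$
The *spectral density* $f$ is an integrable function with values in $[0,1]$, defined on $\mathbb R^d$ or on the torus. Convolutions commute, and this lets us dispense with any spectral gap.

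**Theorem 4.2.1.** *For every integrable $g$ on $\mathcal X$ that vanishes for $|x|\ge r$,*
$$\rho^*(r)\le512\,\|f-\hat g\|_\infty .$$
*In particular, $\rho^*(r)\le512\int_{|x|\ge r}|k(x)|\,dx$. If $f$ is uniformly continuous, then the process is $\rho^*$-mixing.*

*Proof.* Let $H$ be the Fourier multiplier with symbol $f-\hat g$. It commutes with $K$. The operator $K-H$ is convolution with $g$, so $H_{A,B}=K_{A,B}$ whenever $A$ and $B$ are at distance at least $r$. Lemma 4.1.1 and Theorem 4.1.3 give the first claim. The second is trivial unless $k$ is integrable, and in that case we take $g=k\,1_{|x|<r}$.

For the last claim, take $g(x)=k(x)\chi(x/r)$, where $\chi$ is smooth, is supported in the open unit ball of $\mathbb R^d$, and has $\chi(0)=1$. Then
$$\hat g(\omega)=\int_{\mathbb R^d}f(\omega-\zeta/r)\,\hat\chi(\zeta)\,d\zeta ,$$
which tends to $f(\omega)$ uniformly as $r\to\infty$. □

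The density is allowed to reach $0$ and $1$, even on open sets. The theorem thus covers the Gaussian, Whittle–Matérn and Cauchy models of Lavancier et al. [2015] at all admissible intensities, including the maximal one.

The continuity hypothesis cannot simply be deleted. The next result applies, for instance, to the sine process.

**Theorem 4.2.2.** *If $f$ is an indicator function that is not almost everywhere constant, then $\rho^*(r)=1$ for every $r$.*

*Proof.* Here $\int|k|^2=k(0)$. For bounded real $a$ with compact support, the statistic $Y(a)=\sum_{x\in Y}a(x)$ therefore satisfies
$$\operatorname{Var}Y(a)=\tfrac12\iint(a(x)-a(y))^2|k(x-y)|^2\,dx\,dy\le2k(0)\int a^2.\tag{4.2}$$

After relabeling the coordinates, the continuous function
$$\phi(s)=\|f(\cdot+se_1)-f\|_2^2=4\int\sin^2(\pi sy_1)\,|k(y)|^2\,dy$$
is not identically zero. It is subadditive because $f$ is an indicator. Hence $\phi(s)\ge cs$ for some $c>0$ and all small $s>0$. It follows that
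$$\int|y_1|\,|k(y)|^2\,dy=\infty,$$
since otherwise dominated convergence would give $\phi(s)/s\to0$.

Take integers $\ell>r$, let $a(x)=(-1)^{\lfloor x_1/\ell\rfloor}$, and let $Q=[0,n\ell)^d$. As $n\to\infty$, formula (4.2) gives
$$\frac{\operatorname{Var}Y(1_Q)}{|Q|}\to0,\qquad\liminf\frac{\operatorname{Var}Y(a1_Q)}{|Q|}\ge\frac2\ell\int_{|y_1|\le\ell}|y_1|\,|k(y)|^2\,dy .$$
Delete from $Q$ the points with $x_1\bmod\ell\in[0,r)$. By (4.2), this changes each standard deviation by at most $(2k(0)r|Q|/\ell)^{1/2}$.

Let $A$ and $B$ be the remaining parts of $Q$ on which $a=1$ and $a=-1$. They are at distance at least $r$. If $F$ and $G$ are their counts, then $\operatorname{Var}(F+G)/\operatorname{Var}(F-G)$ tends to $0$ as $n\to\infty$ and then $\ell\to\infty$. This ratio is at least $(1-\rho^*(r))/2$. □

## 5 Uniformly Positive L-ensembles

We now suppose that the ground set is countable and that
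$$\delta I\preceq K\preceq(1-\delta)I\tag{5.1}$$
for some $0<\delta\le1/2$. Equivalently, the exclusion kernel $L=K(I-K)^{-1}$ is bounded and has a bounded inverse. Put
$$\gamma(A,B)=\|V(K_{A,B})\|=\big\|\big(\mathrm{Cov}(X_i,X_j)\big)_{i\in A,\,j\in B}\big\| .$$

The covariance matrix of $X$ has nonpositive off-diagonal entries and row sums $(K-K^2)_{ii}$, so its spectrum lies in $[\delta(1-\delta),1/2]$. Thus $\gamma$ is comparable to the maximal correlation of the Gaussian field with the same covariance. It can be far smaller than $\varepsilon$, because it ignores the signs of the entries of $K$ and depends only on their squared moduli.

### 5.1 Preliminary Results

In this subsection the ground set is $[n]$. We first represent $X$ as a noisy observation of another determinantal process.

Let $Z$ be the indicator vector of the process with kernel $K'=(K-\frac\delta2I)/(1-\delta)$. Flip each coordinate of $Z$ independently with probability $\delta/2$, and call the result $X$. Put
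$$\xi_i=\begin{cases}1-1/\delta&\text{if coordinate }i\text{ is flipped},\\1-1/(2-\delta)&\text{otherwise.}\end{cases}$$
The $\xi_i$ are independent of each other and of $Z$. They have mean zero, and $|\xi_i|\le1/\delta$. Finally, let
$$J(z)=\big((1-\delta)(K'-I+\mathrm{diag}\,z)\big)^{-1}=\big(K-\tfrac12I+(1-\delta)\,\mathrm{diag}(z-\tfrac12)\big)^{-1}.$$
Since $\|K-\frac12I\|\le\frac12-\delta$, the inverse exists and $\|J(z)\|\le2/\delta$.

**Lemma 5.1.1.** *We have $X\sim\mathrm{DPP}(K)$, and for every $F$,*
$$P_m(F)_{S,T}=\mathbb E\big[F(X)\,\det J(Z)_{S,T}\;\xi^{S\cup T}\big].$$

*Proof.* For a matrix $H$, put $w_H(z)=(-1)^{n-|z|}\det(H-I+\mathrm{diag}\,z)$, where $|z|=\sum_iz_i$. Multilinearity in the rows gives $\sum_zw_H(z)z^S=\det H_S$. Hence $\Phi_g(H)=\sum_zg(z)w_H(z)$ for every $g$, and $w_{K'}$ is the mass function of $Z$.

Let $g(z)=\mathbb E[F(X)\mid Z=z]$. Since $\mathbb E[X_i\mid Z]=\frac\delta2+(1-\delta)Z_i$, a check on monomials shows that
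$$\Phi_F\big(\tfrac\delta2I+(1-\delta)H\big)=\Phi_g(H).$$
Taking $H=K'$ identifies the law of $X$. Taking $H=K'+\Delta/(1-\delta)$ gives $\Phi_F(K+\Delta)=\mathbb E[g(Z)\det(I+J(Z)\Delta)]$, and therefore
$$P_m(F)_{S,T}=\sum_zg(z)\,w_{K'}(z)\det J(z)_{S,T}.$$

By Jacobi's complementary minor formula, $w_{K'}(z)\det J(z)_{S,T}$ is a constant multiple of
$$(-1)^{|z|}\det(K'-I+\mathrm{diag}\,z)_{T^c,S^c}.$$
This determinant does not involve $z_i$ for $i\in S\cup T$, so the expression changes sign when such a $z_i$ is flipped. We may therefore replace $g$ in the sum by $\big(\prod_{i\in S\cup T}D_i\big)g$. Here $D_ig(z)=\frac12(g(z)-g(z^i))$, and $z^i$ is $z$ with coordinate $i$ flipped.

Now $g(z)=\sum_xF(x)\prod_it_i$, where $t_i=1-\delta/2$ if $x_i=z_i$ and $t_i=\delta/2$ otherwise. The operator $D_i$ replaces $t_i$ by $t_i-\frac12=t_i\xi_i$. The modified function is thus $\mathbb E[F(X)\xi^{S\cup T}\mid Z=z]$, as required. □

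The monomial $\xi^{S\cup T}$ may have degree $2m$. The next lemma shows that the combinations we need have the moments of a polynomial of degree only $m$, and this is what produces Nelson's exponents. Its proof uses the standard device of decoupling by a random partition (de la Peña and Giné [1999]).

It also uses the inequality of Bonami [1970]. For independent symmetric signs $\sigma_i$, real $c_S$ and $t\ge2$,
$$\Big\|\sum_Sc_S\sigma^S\Big\|_t^2\le\sum_S(t-1)^{|S|}c_S^2 .$$
We can couple $\xi$ with such signs, independently for each coordinate, so that $\delta\xi_i=\mathbb E[\sigma_i\mid\xi_i]$. Jensen's inequality then gives
$$\Big\|\sum_Sc_S\xi^S\Big\|_t^2\le\sum_S\big((t-1)/\delta^2\big)^{|S|}c_S^2.\tag{5.2}$$

**Lemma 5.1.2.** *For each $m\ge1$, let $\Gamma_m$ be Hermitian and $R_m$ positive semidefinite, both deterministic and indexed by the $m$-element subsets of $[n]$. Put*
$$h_m=\sum_{S,T}(R_m)_{T,S}\,(\Gamma_m)_{S,T}\,\xi^{S\cup T}.$$
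*Then for real $a$ and $t\ge2$,*
$$\Big\|a+\sum_{m\ge1}h_m\Big\|_t^2\le a^2+16\sum_{m\ge1}(t-1)^m(9/\delta^2)^{2m}\,\|\Gamma_m\|^2\,|\mathrm{diag}\,R_m|^2 .$$

*Proof.* We first fix $m$ and drop it from the subscripts. Sets with $R_{S,S}=0$ contribute nothing, and we discard them. Call $\ell(S)=\lfloor\log_2R_{S,S}\rfloor$ the level of $S$. Let $\theta_{S,T}$ be $1$, $\frac12$ or $0$ according as $\ell(S)$ is less than, equal to or greater than $\ell(T)$. The terms of $h$ indexed by $(S,T)$ and $(T,S)$ are complex conjugates, so
$$h=2\operatorname{Re}\sum_{S,T}\theta_{S,T}R_{T,S}\Gamma_{S,T}\,\xi^{S\cup T}.$$

Color the elements of $[n]$ independently and uniformly with the colors $1,2,3$. Call $(S,T)$ *compatible* if $S\setminus T$ has color $1$, $S\cap T$ has color $2$, and $T\setminus S$ has color $3$. This event has probability $3^{-|S\cup T|}$. It occurs exactly when $S$ avoids color $3$, $T$ avoids color $1$, and the two sets have the same elements of color $2$.

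Let $\Gamma'$ be $\Gamma$ with its incompatible entries set to zero. By the last description, $\Gamma'$ is a direct sum of submatrices of $\Gamma$ and a zero block. Hence $\|\Gamma'\|\le\|\Gamma\|$.

Let $y_T$ be the product of $3\xi_i$ over the elements of $T$ of color $3$, so that $|y_T|\le(3/\delta)^m$. For a compatible pair, $3^{|S\cup T|}\xi^{S\cup T}=3^m\xi^Sy_T$. Thus $h$ is the average over colorings of $\sum_Sc_S\xi^S$, where
$$c_S=2\cdot3^m\operatorname{Re}b_S,\qquad b_S=\sum_T\theta_{S,T}R_{T,S}\Gamma'_{S,T}\,y_T .$$

Write $R$ as a Gramian, $R_{T,S}=r_S^*r_T$. Then
$$|b_S|^2\le R_{S,S}\,\Big\|\sum_T\Gamma'_{S,T}\,\theta_{S,T}\,y_T\,r_T\Big\|^2.$$
Among sets $S$ of a given level $j$, the weight $\theta_{S,T}$ depends only on $T$. Consequently
$$\sum_{\ell(S)=j}|b_S|^2\le2^{j+1}\|\Gamma\|^2(3/\delta)^{2m}\sum_{\ell(T)\ge j}R_{T,T}.$$
Since $\sum_{j\le\ell(T)}2^{j+1}\le4R_{T,T}$, summing over $j$ gives
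$$\sum_{|S|=m}c_S^2\le16\,(9/\delta)^{2m}\|\Gamma\|^2\,|\mathrm{diag}\,R|^2.\tag{5.3}$$

Now use one coloring for all $m$. By Minkowski's inequality, it is enough to bound $\|a+\sum_{S\ne\emptyset}c_S\xi^S\|_t$ for each coloring. The coefficient $c_S$ depends only on the variables of color $3$, and it vanishes unless $S$ avoids that color. We condition on those variables and apply (5.2) and (5.3). □

For a Hermitian matrix $P$, define
$$\nu(P)=\max\big\{|\operatorname{tr}PR|:\ R\succeq0,\ |\mathrm{diag}\,R|\le1\big\},$$
and let $\kappa=72/\delta^3$.

**Lemma 5.1.3.** *For $1<p\le2$ and every $F$,*
$$(\mathbb EF)^2+\sum_{m\ge1}\Big(\frac{p-1}{\kappa^2}\Big)^m\nu\big(P_m(F)\big)^2\le\|F\|_p^2 .$$

*Proof.* Write $\lambda_m=((p-1)/\kappa^2)^m$ and $\nu_m=\nu(P_m(F))$, and let $\Sigma$ denote the left side. Choose $R_m\succeq0$ and signs $s_m$ such that
$$|\mathrm{diag}\,R_m|=\lambda_m\nu_m,\qquad s_m\operatorname{tr}\big(P_m(F)R_m\big)=\lambda_m\nu_m^2 .$$
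Form $h_m$ with $\Gamma_m=s_mJ(Z)^{(m)}$, and let $h=\mathbb EF+\sum_mh_m$. By Lemma 5.1.1, $\mathbb E[F(X)h]=\Sigma$.

Let $t$ be the exponent conjugate to $p$, so that $t-1=1/(p-1)$. We apply Lemma 5.1.2 conditionally on $Z$. Since $\|\Gamma_m\|\le(2/\delta)^m$ and $16(18/\delta^3)^{2m}\le\kappa^{2m}$, we get
$$\|h\|_t^2\le(\mathbb EF)^2+\sum_m\lambda_m^{-1}(\lambda_m\nu_m)^2=\Sigma .$$
Hölder's inequality gives $\Sigma\le\|F\|_p\,\Sigma^{1/2}$. □

It remains to connect $\nu$ with the covariance matrix.

**Lemma 5.1.4.** *Let $P$ and $Q$ be Hermitian, and let $U$ and $M$ be complex matrices, with $U$ of compatible size.*

1. $|\operatorname{tr}(PUQU^*)|\le4\,\nu(P)\,\nu(Q)\,\|V(U)\|$.
2. $\|V(M^{(m)})\|\le\big(e\,\|V(M)\|\big)^m$.

*Proof.* For the first claim, let $\mathcal D$ be the compact convex set of diagonal matrices $D\succeq0$ with $|\mathrm{diag}\,D|\le\nu(Q)$. For each $R\succeq0$ of trace one, some $D\in\mathcal D$ satisfies
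$$\operatorname{tr}DR=\nu(Q)\,|\mathrm{diag}\,R|\ge\operatorname{tr}QR .$$
By the minimax theorem, one $D$ works for all $R$, which means that $Q\preceq D$. Likewise $-Q\preceq D'$ for some $D'\in\mathcal D$.

Put $E=D+D'$ and $Q_\pm=(E\pm Q)/2$. Then $Q=Q_+-Q_-$ and $0\preceq Q_\pm\preceq E$. The diagonal of the positive semidefinite matrix $UQ_\pm U^*$ is bounded entrywise by that of $UEU^*$, which is $V(U)\,\mathrm{diag}\,E$. Hence
$$|\operatorname{tr}(PUQ_\pm U^*)|\le2\,\nu(P)\,\nu(Q)\,\|V(U)\| ,$$
and the first claim follows.

For the second claim, we show that every $m\times m$ matrix $W$ satisfies
$$|\det W|^2\le e^m\operatorname{per}V(W).$$
By continuity we may assume that $W$ has no zero entries. The two sides scale equally when a row or column is multiplied by a positive number. By the theorem of Sinkhorn [1964], such scalings can make $V(W)$ doubly stochastic. Then $|\det W|\le1$ by Hadamard's inequality. On the other hand, the permanent of a doubly stochastic matrix is at least $m!/m^m\ge e^{-m}$ (Egorychev [1981], Falikman [1981]).

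It follows that $V(M^{(m)})$ is bounded entrywise by $e^m$ times the matrix $(\operatorname{per}V(M)_{S,T})_{S,T}$. The latter is the compression of $V(M)^{\otimes m}$ to the normalized symmetrizations of the tensors $\bigotimes_{i\in S}e_i$, which are orthonormal. Its norm is therefore at most $\|V(M)\|^m$. □

### 5.2 Comparison with the Gaussian Case

With these lemmas in hand, we prove the determinantal form of the theorems of Kolmogorov–Rozanov and Nelson.

**Theorem 5.2.1.** *Let $K$ be a kernel on a countable set satisfying (5.1), and let $C=(7/\delta)^6$. Let $A$ and $B$ be disjoint, put $\gamma=\gamma(A,B)$, and let $1<p,q<\infty$.*

1. *If $(p-1)(q-1)\ge C^2\gamma^2$, then for all $F\in L^p(\mathcal F_A)$ and $G\in L^q(\mathcal F_B)$,*
$$\mathbb E|FG|\le\|F\|_p\|G\|_q.\tag{5.4}$$
2. *If $(p-1)(q-1)<16\gamma^2$, then (5.4) fails for some $F$ and $G$.*
3. *We have*
$$4\gamma\le\rho(A,B)\le C\gamma,\qquad\frac{\gamma}{32C^2}\le\alpha(A,B)\le\frac{C\gamma}4 .$$

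*Proof.* The quantities $\gamma$, $\rho$ and $\alpha$ are the suprema of their values over finite subsets of $A$ and $B$. Inequality (5.4) passes from finite to infinite sets by martingale convergence and Fatou's lemma. We may thus assume that the ground set is finite. We may also assume that $\gamma>0$, since otherwise $X_A$ and $X_B$ are independent.

*Hypercontractivity.* It suffices to treat $F,G\ge0$. Corollary 3.2 and Lemma 5.1.4 give
$$\mathbb E[FG]\le\mathbb EF\,\mathbb EG+\sum_{m\ge1}(4e\gamma)^m\,\nu(P_m)\,\nu(Q_m).$$
Put $\gamma_0=4e\kappa^2\gamma$, and note that $2\gamma_0\le C\gamma$. By the Cauchy–Schwarz inequality and Lemma 5.1.3, inequality (5.4) holds whenever $p,q\le2$ and $(p-1)(q-1)\ge\gamma_0^2$.

Now suppose only that $(p-1)(q-1)\ge4\gamma_0^2$. If $(p-1)(q-1)\ge1$, then (5.4) follows from Hölder's inequality. By symmetry, the remaining case is $p<2<q$ with $\gamma_0<1$. We know (5.4) for the exponent pairs $(1+\gamma_0^2,2)$ and $(1,\infty)$. The Riesz–Thorin theorem gives it for a pair $(p_1,q)$ with
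$$1-\frac1{p_1}=\frac2q\cdot\frac{\gamma_0^2}{1+\gamma_0^2}\le\frac{p-1}2\le1-\frac1p .$$
Hence $p_1\le p$, and part 1 follows.

*Maximal correlation.* Let $F$ and $G$ have mean zero and variance one. Applying (5.4) to $1+sF$ and $1+s'G$ and expanding to second order gives
$$2ss'\,\mathbb E[FG]\le(p-1)s^2+(q-1)s'^2 .$$
Thus (5.4) implies $\rho^2\le(p-1)(q-1)$. By part 1, $\rho\le C\gamma$.

The matrix $V(K_{A,B})$ is nonnegative, so there are nonnegative unit vectors $a$ and $b$ with $a^TV(K_{A,B})b=\gamma$. From now on let
$$F=\sum_{i\in A}a_i(X_i-K_{ii}),\qquad G=\sum_{j\in B}b_j(X_j-K_{jj}).$$
Their covariance is $-\gamma$. Each has variance at most $1/4$, because the $X_i$ are negatively correlated. Hence $\rho\ge4\gamma$, which also proves part 2.

*Strong mixing.* The upper bound follows from $4\alpha\le\rho$. For the lower bound, let $s$ be real and put $D=\mathrm{diag}(e^{sa_i}-1)$. The entries of $D$ have a common sign, and Hadamard's inequality gives
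$$\mathbb E\,e^{s\sum_ia_iX_i}=\det\big(I\pm|D|^{1/2}K_A|D|^{1/2}\big)\le\prod_{i\in A}\mathbb E\,e^{sa_iX_i}.$$
Hoeffding's bound $\mathbb P(|F|>s)\le2e^{-2s^2}$ for $s>0$ follows, and so $\mathbb EF^4\le1$. The same holds for $G$.

Let $F'$ and $G'$ be $F$ and $G$ clipped to $[-\tau,\tau]$. Then $\|F-F'\|_2$ and $\|G-G'\|_2$ are at most $1/\tau$. The standard covariance inequality for bounded variables gives $|\mathrm{Cov}(F',G')|\le4\tau^2\alpha$. Therefore
$$\gamma\le|\mathrm{Cov}(F',G')|+|\mathrm{Cov}(F-F',G)|+|\mathrm{Cov}(F',G-G')|\le4\tau^2\alpha+\frac{C\gamma}\tau .$$
Taking $\tau=2C$ completes the proof. □

For stationary processes satisfying (5.1), no continuity is needed.

**Corollary 5.2.2.** *Let $f$ be any measurable spectral density for $\mathbb Z^d$ with $\delta\le f\le1-\delta$, and put*
$$\eta(r)=(7/\delta)^6\sum_{|x|\ge r}|k(x)|^2 .$$
*Then $\rho^*(r)\le\eta(r)$ and $\eta(r)\to0$. Moreover, if $A$ and $B$ are at distance at least $r$, then for all $E\in\mathcal F_A$ and $E'\in\mathcal F_B$,*
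$$\mathbb P(E\cap E')\le\big(\mathbb P(E)\,\mathbb P(E')\big)^{1/(1+\eta(r))}.$$

*Proof.* The Schur test gives $\gamma(A,B)\le\sum_{|x|\ge r}|k(x)|^2$, which tends to zero by Parseval's identity. If $\eta(r)=0$, the two regions are independent. Otherwise we apply Theorem 5.2.1 with $p=q=1+\eta(r)$. □

### 5.3 An Example

We close with a family of kernels which shows that Theorem 4.1.3 has the correct order, and that Theorem 5.2.1 needs both halves of (5.1).

Take $2n$ pairs of points $\{i,i'\}$. Let $A$ consist of the first $n$ pairs and $B$ of the others. For $0<t\le1$, put
$$u_i=\frac{e_i+e_{i'}}{\sqrt2},\qquad w=\frac1{\sqrt{4n}}\sum_i(e_i-e_{i'}),\qquad K=\frac12\Big(\sum_iu_iu_i^*+t\,ww^*\Big).$$
Then $\|K\|=1/2$ and $\|K_{A,B}\|=t/4$, so $\varepsilon(A,B)\le t/2$.

A given pair is fully occupied with probability $t/(8n)$. Two pairs are never both fully occupied, because the corresponding $4\times4$ block has rank three. The event that $A$ contains a full pair and the event that $B$ contains a full pair are therefore disjoint, and each has probability $t/8$. It follows that
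$$\rho(A,B)\ge\frac t8\ge\frac{\varepsilon(A,B)}4,\qquad\alpha(A,B)\ge\frac{t^2}{64},\qquad\text{while}\qquad\gamma(A,B)=\frac{t^2}{32n}.$$

Letting $t\to0$ shows that the first power of $\varepsilon$ in Theorem 4.1.3 cannot be improved. Letting $n\to\infty$ shows that $\gamma$ does not control $\alpha$ or $\rho$ when the spectrum is only kept away from $1$. Passing to the complementary process gives the same conclusion when the spectrum is only kept away from $0$.

## 6 Open Problems and Future Work

- We have not classified all stationary processes. Theorem 4.2.1, Theorem 4.2.2 and Corollary 5.2.2 suggest that a nontrivial one is $\rho^*$-mixing exactly when $f$ is not an indicator. The thinned sine process is the simplest case they leave open.
- Find the best constant in Theorem 4.1.3. A projection on two points shows that it is at least $2$.
- Find the correct dependence on $\delta$ in Theorem 5.2.1, and extend (5.4) to arbitrarily many regions.
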